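\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sh}{\mathsf{Shrink}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Bin}{Bin}

\title{Private Matrix Analysis in the Sliding Window Model\\ with Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the additive error of $(\epsilon,\delta)$-differentially private spectral approximation of the last $W$ rows of a stream. For rows of norm at most $R$ in $\R^d$, windows of rank $r$, multiplicative error $\eta$, and $\delta$ in the usual range, it is
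\[
\Theta\left(\min\left\{\frac{R^2r\log(1/\delta)}{\epsilon},\ \frac{R\sqrt{d\log(1/\delta)}}{\epsilon},\ \frac{d\log(1/\delta)}{\eta\epsilon^2}\right\}\right).
\]
The lower bound holds with unlimited memory. The upper bound uses $\widetilde O(dr+r^2/\eta)$ words, and $\Omega(dr+r^2\eta^{-1}\log W)$ bits are necessary. For unit rows, this improves the error $O(r\log^2(1/\delta)/\epsilon^2)$ and the space $\widetilde O(dr^2/\eta^2)$ of Upadhyay and Upadhyay. Under continual release, we replace their factors of $W^{3/4}$ in the error and $\sqrt W$ in the space by polylogarithmic ones. The main tool is a deterministic sliding window summary that obeys the same sensitivity bound as the exact covariance matrix, up to a factor of four.
\end{abstract}

\section{Introduction}

Principal components, least squares fits and directional variances of a data matrix $A$ are all functions of $A^\top A$. One private approximation of this matrix therefore supports many analyses. When records keep arriving and only recent ones are relevant, the approximation has to forget old rows without storing the current ones. This is the \emph{sliding window model}: the analysis concerns the last $W$ rows, and the memory should be far smaller than $W$.

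Upadhyay and Upadhyay~\cite{UU} began the study of private matrix analysis in this model. Their main theorem~\cite[Theorem 3]{UU} states that a window of rank $r$ can be approximated with additive error $O(r\log^2(1/\delta)/\epsilon^2)$ in $O(dr^2\eta^{-2}\log W)$ space. For a static matrix with unit rows, Gaussian noise gives error $O(\sqrt{d\log(1/\delta)}/\epsilon)$~\cite{DTTZ}, which is at least quadratically smaller at full rank. We show that the small memory of the sliding window model costs only a constant factor in the error. Our contributions are the following (see also Table~\ref{tab}).
\begin{enumerate}
\item We construct a \emph{stable spectral histogram}, a small summary of the window whose estimate moves very little when one row changes (Section~\ref{sec:hist}).
\item We use it for private spectral approximation in $\widetilde O(dr+r^2/\eta)$ words, with additive error independent of $W$ (Theorem~\ref{thm:main}). Better bounds for constrained principal component analysis follow (Section~\ref{sec:app}).
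\item We release an approximation after every row, at a polylogarithmic cost in the error (Appendix~\ref{sec:cont}).
\item We prove that the error is optimal in all six parameters $d,r,R,\eta,\epsilon,\delta$, and give a nearly matching space lower bound (Appendix~\ref{sec:lower}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
 & Release & Additive error & Space\\\hline
\cite[Theorem 3]{UU} & once & $O(r\ell^2/\epsilon^2)$ & $O(dr^2\eta^{-2}\log W)$\\\hline
Theorem~\ref{thm:main} & once & $O(\min\{r\ell,\sqrt{d\ell}\}/\epsilon)$ & $O(dr+r^2\ell+r^2\eta^{-1}\log^5W)$\\\hline
Theorems~\ref{thm:lower} and~\ref{thm:bits} & once & $\Omega(\min\{r\ell,\sqrt{d\ell}\}/\epsilon)$ & $\Omega(dr+r^2\eta^{-1}\log W)$ bits\\\hline
\cite[Appendix D]{UU} & continual & $\widetilde O((d+\epsilon^{-2})W^{3/4})$ & $\widetilde O(d^3\sqrt W/\eta)$\\\hline
Theorem~\ref{thm:cont} & continual & $\widetilde O(\min\{r,\sqrt d\}/\epsilon)$ & $\widetilde O(d^2/\eta)$\\\hline
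\end{tabular}
\caption{Private spectral approximation for rows of norm at most one ($\ell=\ln(1/\delta)$).}
\label{tab}
\end{table}

\subsection{Differential privacy in the sliding window model}

A stream is a sequence $a_0,a_1,\ldots\in\R^d$, fixed in advance, with $\|a_t\|_2\le R$ for a known $R\ge1$. We call these vectors rows but write them as columns. At time $T$, the matrix $A_W$ consists of the last $W\ge2$ rows, and
\[
S:=A_W^\top A_W=\sum_{t=\max\{0,T-W+1\}}^{T}a_ta_t^\top .
\]
The algorithm does not know when the stream will end. A stream has \emph{window rank} $r$ if every window has rank at most $r$. Every stream has window rank $d$. As in~\cite{UU}, two streams are \emph{neighboring} if they differ in one row, by a vector of norm at most $1$.

\begin{definition}
An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(a)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(a')\in\mathcal O]+\delta$ for all neighboring streams $a,a'$ and all measurable sets $\mathcal O$. A positive semidefinite matrix $\widehat S$ is an $(\eta,\zeta)$-approximation of $S$ if
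\[
(1-\eta)S-\zeta I\preceq\widehat S\preceq(1+\eta)S+\zeta I.
\]
\end{definition}

Privacy is required on all streams, whatever their rank. Throughout, $0<\epsilon\le1$, $0<\eta\le1/2$ and $\ell=\ln(1/\delta)$.

\subsection{Our techniques}

The optimal error is
\[
\zeta^\star:=\min\left\{\frac{R^2r\ell}{\epsilon},\ \frac{R\sqrt{d\ell}}{\epsilon},\ \frac{d\ell}{\eta\epsilon^2}\right\}.
\]

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:lower}]\label{thm:informal}
Let $d\ge2$, $e^{-c_0d}\le\delta\le(\epsilon/d)^2$ for a small constant $c_0$, and $W\ge\sqrt{d\ell}/\epsilon$. There is an $(\epsilon,\delta)$-differentially private algorithm that, on streams of window rank $r$, uses $\widetilde O(dr+r^2/\eta)$ words and outputs an $(\eta,O(\zeta^\star))$-approximation of $S$ with probability $9/10$. Every such private algorithm has additive error $\Omega(\zeta^\star)$, even with unlimited memory.
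\end{theorem}

Updates take polynomial time, as does the final computation for the second and third terms of $\zeta^\star$. For the first term, the final computation is exponential in $r$. It becomes polynomial if that term is multiplied by $O(\log(r\ell))$.

The lower bound also limits the range in which the statements of~\cite{UU} can hold. That paper allows polynomially bounded entries. For large $R$, however, error $\Omega(d\ell/(\eta\epsilon^2))$ is necessary even at rank one, so a dimension-free bound needs short rows. For this reason Table~\ref{tab} takes $R=1$.

Our algorithm releases the empirical covariance of Gaussian samples whose true covariance is an estimate $X$ of $S+\lambda I$. This is the Johnson--Lindenstrauss mechanism~\cite{BBDS,She}, which~\cite{UU} also use. It is private if neighboring streams give estimates that are close in relative Frobenius norm. Accuracy of $X$ is a costly way to ensure this. Two estimates with relative error $\eta'$ can be $\eta'\sqrt d$ apart, and hiding that gap requires $\eta'\approx\eta\epsilon/(d\sqrt\ell)$.

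We make the estimate stable directly. Time is cut into fixed dyadic intervals, so no timestamp depends on the data. For each interval we keep a covariance matrix, and we smoothly shrink away the directions that are negligible compared with the rows from that interval onward. Every surviving direction increases a determinant, so few survive. The difficulty is that one row changes the shrinking thresholds of all earlier intervals, and those changes feed into further thresholds. We show that shrinking does not expand a perturbation of the matrix, and that it multiplies a perturbation of the threshold by a small factor $\theta$. The total feedback is then a contraction.

For the first term of $\zeta^\star$, we also privately select a subspace that contains most rows of the window, and sample inside it. The lower bound is a fingerprinting argument. It uses a tight cluster of long rows, whose width and multiplicities are tuned to the three regimes.

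\section{Notation and preliminaries}

A word stores a real number. We assume exact arithmetic, eigendecomposition and sampling. The notation $\widetilde O$ hides factors polylogarithmic in $d,W,R,1/\delta$ and the inverse failure probability. We write $M_+$ for the positive part of a symmetric matrix $M$. A matrix published in factored form is first put in a canonical form, so that only the matrix is revealed.

\paragraph{Linear algebra.} For $X,X'\succ0$ and symmetric $M$, let
\[
\|M\|_X:=\|X^{-1/2}MX^{-1/2}\|_F,\qquad \dist(X,X'):=\|\ln(X^{-1/2}X'X^{-1/2})\|_F .
\]
Both are invariant when one invertible congruence is applied to all arguments. We use two inequalities:
\begin{align}
\|M\|_Y&\le c^{-1}\|M\|_X &&\text{if }Y\succeq cX,\ c>0,\label{eq:mono}\\
\|U^\top MU\|_{U^\top XU}&\le\|M\|_X &&\text{if $U$ has orthonormal columns.}\label{eq:comp}
\end{align}
The first holds because $\|Y^{-1/2}X^{1/2}\|_2^2\le1/c$. The second holds because $X^{1/2}U(U^\top XU)^{-1/2}$ has orthonormal columns. A dot denotes a derivative in a parameter $\tau$. Every $C^1$ curve of positive definite matrices satisfies~\cite[Section 6.1]{Bha07}
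\begin{equation}\label{eq:length}
\dist(X(0),X(1))\le\int_0^1\|\dot X\|_X\,d\tau .
\end{equation}
We also use the Daleckii--Krein formula~\cite[Section V.3]{Bha97}. If $\phi$ is $C^1$ on $\R$, then $M\mapsto\phi(M)$ is $C^1$ on symmetric matrices. Its derivative at $\mathrm{diag}(c_1,\ldots,c_d)$ multiplies entry $(i,j)$ by $\phi[c_i,c_j]:=(\phi(c_i)-\phi(c_j))/(c_i-c_j)$, read as $\phi'(c_i)$ when $c_i=c_j$.

\paragraph{Probability distributions.} The singular values of an $m\times q$ standard Gaussian matrix, $m\ge q$, lie in $\sqrt m\pm(\sqrt q+x)$ with probability at least $1-2e^{-x^2/2}$~\cite{DS}. For independent standard Gaussians $g_i$ and any real vector $c$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Pr\Big[\sum_ic_i(g_i^2-1)>2\|c\|_2\sqrt x+2\|c\|_\infty x\Big]\le e^{-x}.
\end{equation}

\section{Stable spectral histogram}\label{sec:hist}

Fix $\lambda\ge1$, and put $h=\lfloor\log_2W\rfloor$ and $\theta=\eta/(4h^2)$. Let $\phi(c)=0$ for $c\le\theta/2$, and $\phi(c)=(c-\theta/2)^2/c$ otherwise. This function is $C^1$.

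\begin{definition}[Relative shrinking]
For $D\succeq0$ and $X\succ0$, let $\Sh(D,X):=X^{1/2}\phi(X^{-1/2}DX^{-1/2})X^{1/2}$.
\end{definition}

\begin{lemma}\label{lem:shrink}
Let $D'=\Sh(D,X)$. Then $0\preceq D'\preceq D\preceq D'+\theta X$. The rank of $D'$ is the number of eigenvalues of $X^{-1/2}DX^{-1/2}$ above $\theta/2$. If $D$ and $X$ are $C^1$ in $\tau$, then so is $D'$, and
\[
\|\dot D'\|_X\le\|\dot D\|_X+\theta\|\dot X\|_X .
\]
\end{lemma}
\begin{proof}
The function $\psi(c)=c-\phi(c)$ equals $c$ on $[0,\theta/2]$ and $\theta-\theta^2/(4c)$ afterwards. On $[0,\infty)$ it is concave and increasing, and $0\le\psi(c)\le\min\{c,\theta\}$. This gives the Loewner inequalities. The rank is clear from the definition of $\phi$.

For invertible $B$ we have $(BXB^\top)^{1/2}=BX^{1/2}O$ with $O$ orthogonal. Hence $\Sh(BDB^\top,BXB^\top)=B\,\Sh(D,X)B^\top$. At a given value of $\tau$ we may therefore assume $X=I$ and $D=\mathrm{diag}(c_1,\ldots,c_d)$. There the derivative of $X^{\pm1/2}$ is $\pm\dot X/2$, so
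\[
\dot D'_{ij}=\phi[c_i,c_j]\,\dot D_{ij}+\left(\frac{\phi(c_i)+\phi(c_j)}2-\phi[c_i,c_j]\,\frac{c_i+c_j}2\right)\dot X_{ij}.
\]
The first coefficient lies in $[0,1]$. The second is minus the value at $0$ of the line through $(c_i,\psi(c_i))$ and $(c_j,\psi(c_j))$, or of the tangent if $c_i=c_j$. This value is at least $\psi(0)=0$ by concavity. It is at most $\psi(c_i)\le\theta$ because the slope is nonnegative. The triangle inequality for the Frobenius norm finishes the proof.
\end{proof}

Cut the stream into \emph{epochs} of $2^h$ rows, and number the positions in an epoch $0,\ldots,2^h-1$. A \emph{block of level $j$} is an interval of positions $[b2^j,(b+1)2^j)$, for $0\le j\le h$. For $0<t<2^h$, let $2^{v(t)}$ be the largest power of two dividing $t$, and put
\[
t^+=t+2^{v(t)},\qquad I_t=[t,t^+),\qquad G_t=\sum_{s\in I_t}a_sa_s^\top .
\]
For $v(t)<j\le h$, let $P_j(t)$ consist of those terms of $t,t^+,t^{++},\ldots$ that lie in the level-$j$ block of $t$. Set $P_{h+1}(t)=P_h(t)$. The intervals $I_u$, $u\in P_j(t)$, partition the part of that block from $t$ onward. Since $v$ increases along the sequence, $|P_j(t)|\le h$. Also,
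\begin{equation}\label{eq:nest}
P_i(u)\subseteq P_j(t)\quad\text{whenever }u\in P_j(t)\text{ and }v(u)<i\le j.
\end{equation}

The histogram takes an input $C_t\succeq0$ for each $t$. Here $C_t=G_t$; Appendix~\ref{sec:cont} uses noisy inputs. Starting from $D_t^{v(t)}=C_t$, define
\begin{equation}\label{eq:rec}
X_t^j=\lambda I+\sum_{u\in P_j(t)}D_u^{j-1}\quad(v(t)<j\le h+1),\qquad
D_t^j=\Sh(D_t^{j-1},X_t^j)\quad(v(t)<j\le h).
\end{equation}
Algorithm~\ref{alg:hist} evaluates this recursion as the rows arrive.

\begin{algorithm}[ht]
\caption{\textsc{Stable-Histogram}$(\eta,\lambda,W)$}\label{alg:hist}
\begin{enumerate}
\item Keep the exact Gram matrix of each epoch that meets the window, and of the current block of each level. Discard everything about epochs that have left the window.
\item When a block of level $j\ge1$ ends (lower levels first), set $D_t=C_t$ for its midpoint $t$. Then go through the positions $t$ of the block with $v(t)<j$ in increasing order, and replace $D_t=D_t^{j-1}$ by $D_t^j$. Zero matrices stay zero and are neither stored nor visited.
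\item On a query, let $t$ be the position of the oldest row of the window in its epoch. If $t=0$, return $X=\lambda I+S$, which is known exactly. Otherwise that epoch is complete, because $W\ge2^h$. Return $X=X_t^{h+1}+(\text{Gram matrix of all rows in later epochs})$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Approximation]\label{lem:approx}
For any inputs $C_u\succeq0$, let $Y_t^j=\lambda I+\sum_{u\in P_j(t)}C_u$. Then
\[
(1-\eta/4)Y_t^j\preceq X_t^j\preceq Y_t^j\quad(j\le h+1),\qquad X_t^{j+1}\succeq(1-h\theta)X_t^j\quad(j\le h).
\]
In particular, with exact inputs, $(1-\eta/4)(S+\lambda I)\preceq X\preceq S+\lambda I$.
\end{lemma}
\begin{proof}
Shrinking only decreases a matrix, so $X_t^j\preceq Y_t^j$. For $u\in P_j(t)$ and $v(u)<i<j$, Lemma~\ref{lem:shrink} and~\eqref{eq:nest} give $D_u^{i-1}-D_u^i\preceq\theta X_u^i\preceq\theta Y_t^j$. The matrix $Y_t^j-X_t^j$ is a sum of at most $h^2$ such terms, and $h^2\theta=\eta/4$.

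Next, each $u\in P_j(t)$ has $D_u^{j-1}-D_u^j\preceq\theta X_u^j\preceq\theta X_t^j$. Since $P_j(t)\subseteq P_{j+1}(t)$, summing over $u$ gives $X_t^{j+1}\succeq(1-h\theta)X_t^j$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
Let $X,X'$ be the estimates on two neighboring streams, with exact inputs. For every matrix $U$ with orthonormal columns,
\[
\dist(U^\top XU,U^\top X'U)\le4\Delta,\qquad\text{where }\Delta:=2\min\{\lambda^{-1/2},R/\lambda\}.
\]
\end{lemma}
\begin{proof}
Move the changed row $a_s$ along the segment between its two values, with $\tau\in[0,1]$. Then $\|a_s\|_2\le R$ and $\|\dot a_s\|_2\le1$, and all matrices in~\eqref{eq:rec} are $C^1$ in $\tau$. For every $Y\succeq\lambda I+a_sa_s^\top$,
\begin{equation}\label{eq:exact}
\|a_s\dot a_s^\top+\dot a_sa_s^\top\|_Y\le2\|Y^{-1/2}a_s\|_2\|Y^{-1/2}\dot a_s\|_2\le2\min\{1,R/\sqrt\lambda\}\,\lambda^{-1/2}=\Delta.
\end{equation}
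By~\eqref{eq:comp} and~\eqref{eq:length}, it suffices to show $\|\dot X\|_X\le4\Delta$ at every $\tau$. If the row belongs to a discarded epoch, then $\dot X=0$. If it belongs to the exactly stored part of $X$, then~\eqref{eq:exact} applies. Otherwise it lies in the epoch where the window begins. Fix $\tau$, and in that epoch define
\[
M=\max_{t,j}\|\dot X_t^j\|_{X_t^j},\qquad n_u^i=\|\dot D_u^i\|_{X_u^{i+1}}\quad(v(u)\le i\le h).
\]
Since $X_u^{v(u)+1}=\lambda I+G_u$, inequality~\eqref{eq:exact} gives $n_u^{v(u)}\le\Delta\cdot\mathbf 1[s\in I_u]$. For $i>v(u)$, inequality~\eqref{eq:mono} and Lemmas~\ref{lem:approx} and~\ref{lem:shrink} give
\[
n_u^i\le\frac{\|\dot D_u^i\|_{X_u^i}}{1-h\theta}\le\frac{n_u^{i-1}+\theta M}{1-h\theta}.
\]
There are at most $h$ steps, and $(1-h\theta)^{-h}\le2$. Hence $n_u^i\le2\Delta\cdot\mathbf 1[s\in I_u]+2h\theta M$.

For $u\in P_j(t)$ we have $X_u^j\preceq X_t^j$, and at most one of the intervals $I_u$ contains $s$. Therefore
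\[
\|\dot X_t^j\|_{X_t^j}\le\sum_{u\in P_j(t)}n_u^{j-1}\le2\Delta+2h^2\theta M\le2\Delta+M/2.
\]
Maximizing over $t$ and $j$ gives $M\le4\Delta$. Finally, $\|\dot X\|_X\le M$ by~\eqref{eq:mono}.
\end{proof}

\begin{lemma}[Total rank]\label{lem:rank}
Suppose the stream has window rank $r$. Suppose also that, in the retained epochs, $\frac12G_t-\xi I\preceq C_t\preceq2G_t+\xi I$ for some $\xi\le\theta\lambda/16$. Then, after each update, the stored matrices $D_t$ have total rank $O(r\eta^{-1}h^4\log(WR))$.
\end{lemma}
\begin{proof}
Fix a complete block of level $j$. Let $Z_t$ be $\lambda I$ plus the Gram matrix of its rows from position $t$ onward. Since $h\xi\le\lambda/2$, we have $Y_t^j\succeq Z_t/2$, and so $X_t^j\succeq\frac38Z_t$.

Let $k_t$ be the rank of $D_t^j$. By Lemma~\ref{lem:shrink}, there is a $k_t$-dimensional subspace on which
\[
2x^\top G_tx+\xi\|x\|_2^2\ \ge\ x^\top D_t^{j-1}x\ \ge\ \tfrac\theta2x^\top X_t^jx\ \ge\ \tfrac{3\theta}{16}x^\top Z_tx.
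\]
On this subspace $x^\top G_tx\ge\frac\theta{16}x^\top Z_tx$. As $Z_{t^+}=Z_t-G_t$, it follows that
\[
\ln\det Z_t-\ln\det Z_{t^+}\ge k_t\theta/16.
\]
Positions with the same value of $v(t)$ have disjoint intervals $I_t$. Over the whole block, $\ln\det Z_t$ is nonincreasing and falls by at most $r\ln(1+WR^2)$. Summing over the at most $h$ values of $v$ gives $\sum_tk_t\le16hr\theta^{-1}\ln(1+WR^2)$. The stored matrices come from at most three complete epochs and at most $h$ maximal complete blocks of the current epoch.
\end{proof}

To use low rank we need one more subroutine, which is proved in Appendix~\ref{sec:aux}. Fix a failure probability $\beta\in(0,1)$, and let $L=\ln(20r/(\delta\beta))$.

\begin{lemma}[Window subspace]\label{lem:span}
There is an $(\epsilon/2,\delta/2)$-differentially private algorithm that outputs a subspace $V$ of the span of the window. When the window has rank at most $r$, it stores at most $Kr$ rows of the window, and with probability $1-\beta/2$ only $O(Kr/\epsilon)$ rows of the window lie outside $V$. Updates take polynomial time. One can take $K=O(L)$ with query time $2^{O(rL)}\mathrm{poly}(d)$, or $K=O(L\log(rL/\beta))$ with polynomial query time. In both cases $K\ge L$.
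\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Stable-Release}, in a dense and a low-rank variant}\label{alg:main}
\begin{enumerate}
\item Let $q=d$ (dense) or $q=r$ (low-rank). Set
\[
m=\lceil75(q+L)/\eta^2\rceil,\qquad H=80\sqrt{mL}/\epsilon,\qquad\lambda=\min\{H^2,RH\}.
\]
\item Run Algorithm~\ref{alg:hist} to obtain $X$. In the low-rank variant, also run Lemma~\ref{lem:span} to obtain $V$. In the dense variant, set $V=\R^d$ and $K=0$.
\item Let the columns of $U$ be an orthonormal basis of $V$. Draw independent $x_1,\ldots,x_m\sim\mathcal N(0,U^\top XU)$, and let $\widehat X=\frac1m\sum_ix_ix_i^\top$.
\item Output $\widehat S=U\big(\widehat X-(1-\eta)\lambda I\big)_+U^\top$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Optimal private spectral approximation]\label{thm:main}
For all $\delta,\beta\in(0,1)$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
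\item It is $(\epsilon,\delta)$-differentially private on all streams.
\item If $A_W$ has rank at most $r$, then with probability $1-\beta$ its output is an $(\eta,\zeta)$-approximation of $S$, where
\[
\zeta=O\left(\min\left\{\frac{R\sqrt{(d+L)L}}\epsilon,\frac{(d+L)L}{\eta\epsilon^2}\right\}\right)\ \text{(dense)},\qquad
\zeta=O\left(\frac{R^2rK}\epsilon\right)\ \text{(low-rank)}.
\]
\item On streams of window rank $r$, it uses $O(dr+r^2K+r^2\eta^{-1}\log^4W\log(WR))$ words. The dense variant also uses $O(d^2)$ words at the end to form its output.
\item Updates and the final computation take time $\mathrm{poly}(d,1/\eta,L,\log(WR))$, plus the query time of Lemma~\ref{lem:span} in the low-rank variant.
\end{enumerate}
\end{theorem}

In the setting of Theorem~\ref{thm:informal}, with $\beta=1/10$, we have $L=O(\ell)=O(d)$. The better of the two variants, with $K=O(L)$, then has error $O(\zeta^\star)$. The next three lemmas prove Theorem~\ref{thm:main}.

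\begin{lemma}[Accuracy guarantee]\label{lem:acc}
Item 2 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
We have $\dim V\le q$ and $\sqrt q+\sqrt{2L}\le\eta\sqrt m/5$. So, with probability at least $1-2e^{-L}\ge1-\beta/2$, the matrix $\widehat X$ lies between $(1\pm\eta/2)U^\top XU$. With $\Pi=UU^\top$, Lemma~\ref{lem:approx} then gives
\[
(1-\eta)\Pi S\Pi\preceq U\big(\widehat X-(1-\eta)\lambda I\big)U^\top\preceq(1+\eta)\Pi S\Pi+2\eta\lambda I.
\]
Taking the positive part thus changes nothing. Since $\eta H=O(\sqrt{(q+L)L}/\epsilon)$, the dense case follows.

In the low-rank case, $\eta\lambda\le\eta RH=O(R^2rK/\epsilon)$. Let $S_{\rm out}$ be the Gram matrix of the window rows outside $V$. Then $S-\Pi S\Pi=S_{\rm out}-\Pi S_{\rm out}\Pi$. By Lemma~\ref{lem:span}, this has spectral norm $O(R^2rK/\epsilon)$ with probability $1-\beta/2$.
\end{proof}

\begin{lemma}[Privacy guarantee]\label{lem:priv}
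Item 1 of Theorem~\ref{thm:main} holds.
\end{lemma}
\begin{proof}
By composition, it suffices to prove $(\epsilon/2,\delta/2)$-privacy for each fixed $V$. The law of $\widehat S$ does not depend on the basis $U$, so fix $U$ too. By Lemma~\ref{lem:stable}, neighboring streams give covariance matrices at distance at most $\rho:=8/H=\epsilon/(10\sqrt{mL})$. After a linear change of variables they are $\mathrm{diag}(e^{z_i})$ and $I$, with $\|z\|_2\le\rho\le1$. Under the first law, the log-likelihood ratio of the $m$ samples is
\[
\frac12\sum_{j=1}^m\sum_i\big((e^{z_i}-1)g_{ij}^2-z_i\big),
\]
where the $g_{ij}$ are independent standard Gaussians. Its mean is at most $m\rho^2/2$, and $|e^{z_i}-1|/2\le|z_i|$. By~\eqref{eq:bern} and $m\ge L$, it is at most $m\rho^2/2+2\rho\sqrt{mL}+2\rho L\le\epsilon/2$, except with probability $e^{-L}\le\delta/2$. The output is a post-processing of the samples.
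\end{proof}

\begin{lemma}[Space and time complexity]\label{lem:space}
Items 3 and 4 of Theorem~\ref{thm:main} hold.
\end{lemma}
\begin{proof}
An epoch spans at most $r$ dimensions. For each retained epoch, build an orthonormal basis of its span by Gram--Schmidt as the rows arrive. This takes $O(dr)$ words. Store all other vectors and matrices in these coordinates. The exact Gram matrices take $O(hr^2)$ words, and the rows kept by Lemma~\ref{lem:span} take $O(Kr^2)$ words.

Since $0\preceq D_t\preceq C_t$, the range of $D_t$ lies in the span of its epoch. A factorization of $D_t$ therefore takes $O(r)$ words per unit of rank, and Lemma~\ref{lem:rank} bounds the total. Within an update, shrinking does not raise ranks, and the new midpoints add rank at most $hr$. Each $X_t^j$ equals $\lambda I$ on the orthogonal complement of the span, so shrinking needs $O(r^2)$ words of workspace. The samples are accumulated one at a time. Only nonzero matrices are visited, which gives the time bound.
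\end{proof}

\section{Applications}\label{sec:app}

An $(\eta,\zeta)$-approximation answers all directional variance queries $x^\top Sx$, $\|x\|_2=1$, with the same errors. It also solves constrained principal component analysis, including the sparse and non-negative variants, with an additive term proportional to the target rank.

\begin{corollary}[Constrained principal component analysis]
Let $\mathcal P$ be a nonempty closed set of rank-$k$ orthogonal projections, and let $\widehat S$ be an $(\eta,\zeta)$-approximation of $S$. If $\widehat P$ maximizes $\Tr(P\widehat S)$ over $\mathcal P$, then
\[
\|A_W(I-\widehat P)\|_F^2\le\frac{1+\eta}{1-\eta}\min_{P\in\mathcal P}\|A_W(I-P)\|_F^2+4k\zeta.
\]
\end{corollary}
\begin{proof}
Write $f(P)=\Tr((I-P)S)=\|A_W(I-P)\|_F^2$. Fix $P\in\mathcal P$, and let $Q$ project onto the sum of the ranges of $P$ and $\widehat P$. By the choice of $\widehat P$,
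\[
f(\widehat P)-f(P)\le\Tr\big((P-\widehat P)(S-\widehat S)\big)=\Tr\big((Q-\widehat P)(S-\widehat S)\big)-\Tr\big((Q-P)(S-\widehat S)\big).
\]
The matrix $Q-P$ is a projection of rank at most $k$, and $Q-P\preceq I-P$. The same holds for $\widehat P$. So the right side is at most $\eta f(\widehat P)+\eta f(P)+2k\zeta$. Rearranging gives the claim.
\end{proof}

For unit rows, in the setting of Theorem~\ref{thm:informal}, the additive error in Frobenius norm is thus $O(\sqrt{k/\epsilon}\,(d\ell)^{1/4})$. The bound in~\cite{UU} is $O(\sqrt{kd}\,\ell/\epsilon)$. Finding $\widehat P$ is a non-private problem, which for ordinary principal component analysis is an eigendecomposition.

\section{The broader picture and open questions}\label{sec:open}

For a single release the error is now known up to a constant, but three questions remain.

The first concerns logarithms. Conjecture 1 of~\cite{UU} puts the space complexity at $\Theta(d^2\eta^{-1}\log W)$. At $r=d$, Theorem~\ref{thm:bits} gives this lower bound in bits. Our upper bound is in real words and has $\log^5W$ in place of $\log W$, for polynomially bounded $R$. In particular, our space is smaller than that stated in~\cite{UU} only once $d/\eta$ exceeds a polylogarithm. Can a stable summary use a single logarithm, and bounded precision?

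The second is whether the factor $\log(r\ell)$ in our polynomial-time low-rank variant can be removed at the same space. The third is the exact power of $\log W$ in the error under continual release.

\appendix

\section{Related work}

\paragraph{Spectral approximation.} For static data, the second term of $\zeta^\star$ is the error of the Gaussian mechanism~\cite{DTTZ}, and the third is that of the Johnson--Lindenstrauss mechanism~\cite{BBDS,She}. Sampling from a stable covariance estimate appears in~\cite{AKT,BHS}, and Lemma~\ref{lem:priv} is the standard calculation for it. Fingerprinting lower bounds originate in~\cite{BUV} and were applied to covariance matrices in~\cite{DTTZ}. Repeating records to obtain the dependence on $\delta$ is an idea of Steinke and Ullman~\cite{SU}.

\paragraph{Private sliding windows.} The closest work is~\cite{UU}. Tree mechanisms~\cite{DNPR,CSS} give window sums with polylogarithmic error~\cite{BFM}, but storing their nodes takes space linear in $W$. Small-space algorithms for scalar statistics are given in~\cite{EMM,BGMZ}, and for insertion-only streams in~\cite{GTZ}. The last two hide the instability of a sketch by running it at higher precision.

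\paragraph{Non-private sketches.} Braverman et al.~\cite{BDM} obtain sliding window spectral approximation in $\widetilde O(d^3/\eta)$ words by a histogram and in $\widetilde O(d^2/\eta^2)$ words by sampling. Yin et al.~\cite{Yin} treat error relative to the Frobenius norm. We borrow the merge-and-reduce schedule and the comparison with later rows from~\cite{BDM}, the determinant potential from~\cite{CMP}, the pruning of light dyadic intervals from the q-digest~\cite{SBAS}, and the shrinking of eigenvalues from Frequent Directions~\cite{Lib}. Lebeda and T\v{e}tek~\cite{LT} exploit the stability of the related Misra--Gries sketch for privacy.

\paragraph{Private subspaces.} Static selection of a subspace is studied by Singhal and Steinke~\cite{SS}, by Kaplan et al.~\cite{KMM}, who use the stability of greedy independent sets, and by Moran and Yan~\cite{MY} in their nearly linear bound for private learning. We use static selection only as a subroutine and claim no novelty for it. We prove the form that we need. Keeping the newest independent elements of a window follows~\cite{CMS}, and Lemma~\ref{lem:sample} is the matroid sampling argument found in~\cite{Kar}.

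\section{Auxiliary lemmas}\label{sec:aux}

This appendix proves Lemma~\ref{lem:span}. Sets of rows are indexed by time, so they may contain equal vectors.

\begin{lemma}\label{lem:sample}
Let $V_0$ and $F$ be subspaces with $\dim F\le r$. Take a set of vectors in $F$ that contains $K$ disjoint bases of $F$, and let $Z$ retain each vector independently with probability $p$. Then the deficiency $\dim(V_0+F)-\dim(V_0+\spn Z)$ is stochastically dominated by $\Bin(r,(1-p)^K)$.
\end{lemma}
\begin{proof}
Reveal the bases one at a time. If the current deficiency is $t$, the next basis has $t$ vectors that are independent modulo the current subspace. Each of them that is retained lowers the deficiency by one. So the next deficiency is dominated by $\Bin(t,1-p)$. Iterate $K$ times.
\end{proof}

\begin{lemma}[Static selection]\label{lem:static}
Let $k=\lceil2L\rceil$. There are two rules that map a set $B$ of vectors to a subspace $V\subseteq\spn B$. Both are $(3,2^{-k})$-differentially private under insertion or deletion of one vector. If $B$ contains $K$ disjoint bases of a subspace $F$ with $\dim F\le r$, then $F\subseteq V$ with probability $1-\beta/4$. The first rule has $K=k+\lceil\log_2(8r/\beta)\rceil$ and enumerates the subsets of $B$. The second has $K=\lceil k\ln(4rk/\beta)\rceil$ and runs in polynomial time.
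\end{lemma}
\begin{proof}
Let $\mathsf P$ and $\mathsf P'$ be the output laws on $B$ and on $B\cup\{b\}$. Inequalities between laws are meant on every event.

\emph{First rule.} Draw $Z\subseteq B$ with probability proportional to $2^{-k\dim\spn Z}$, and output $\spn Z$. This is an exponential mechanism with the weights of the random-cluster model. Adding $b$ creates a copy $Z\cup\{b\}$ of each $Z$. The copy either has the same span and weight, or has $2^{-k}$ times the weight. The normalizing constant grows by a factor in $[1,2]$. Hence $\mathsf P\le2\mathsf P'$ and $\mathsf P'\le2\mathsf P+2^{-k}$.

For utility, condition on $Z\setminus F$, and let $V_0$ be its span. The set $Z\cap F$ then has the uniform law reweighted by $2^{kt}\ge1$, where $t$ is the deficiency. By Lemma~\ref{lem:sample}, the uniform law has $\Pr[t\ge j]\le(r2^{-K})^j$. So $\Pr[F\not\subseteq V]\le\sum_{j\ge1}(r2^{k-K})^j\le\beta/4$.

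\emph{Second rule.} Give each vector each of $k$ colors independently with probability $p=1/k\le1/4$. Call a subspace \emph{common} if, for every color, it is spanned by the vectors of that color that it contains. Sums of common subspaces are common. Output the largest one. To find it, start with $\spn B$, and while some color fails to span the current subspace, pass to the span of that color's vectors in it. Every common subspace stays inside, and the dimension drops at each step. By Lemma~\ref{lem:sample}, $F$ is common except with probability $kr(1-p)^K\le\beta/4$.

If the output on $B\cup\{b\}$ does not contain $b$, then deleting $b$ leaves it unchanged. So $\mathsf P'(V)\le\mathsf P(V)$ when $b\notin V$.

Now fix $V\ni b$. Let $\alpha$ be the probability that the vectors of one color in $B\cap V$ span $V$. Let $\alpha_+$ be the probability that they span $V$ together with $b$. Given that $V$ is common, the existence of a larger common subspace depends only on the colors of vectors outside $V$. Let $\omega_V$ be the probability that those colors produce none. Then
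\[
\mathsf P(V)=\alpha^k\omega_V,\qquad\mathsf P'(V)=\big((1-p)\alpha+p\alpha_+\big)^k\omega_V.
\]
If $\alpha_+\le4\alpha$, then $\mathsf P'(V)\le(1+3p)^k\mathsf P(V)\le e^3\mathsf P(V)$. Otherwise $\mathsf P'(V)\le2^{-k}\alpha_+^k\omega_V$. The numbers $\alpha_+^k\omega_V$ sum to at most $1$, because they are the output probabilities when $b$ is given every color. Thus $\mathsf P'\le e^3\mathsf P+2^{-k}$. Conversely, $b$ has no color with probability $(1-p)^k\ge1/4$, so $\mathsf P\le4\mathsf P'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Call a set of rows \emph{$K$-independent} if it can be partitioned into $K$ linearly independent sets. We use the matroid union and partition theorems~\cite[Chapter 42]{Sch}. These sets form a matroid. A set $B$ is $K$-independent if and only if $|B\cap F|\le K\dim F$ for every subspace $F$. A partition can be found in polynomial time by augmenting paths, with $O(|B|)$ words besides the workspace for rank tests.

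\emph{Algorithm.} Mark each row independently with probability $\gamma=\epsilon/(4e^6)$. Let $E$ be the set of marked rows in the window. Let $B(E)$ be the $K$-independent set chosen greedily from $E$, newest row first. On a query, apply Lemma~\ref{lem:static} to $B(E)$.

A rejected row lies in the matroid closure of newer rows, so it stays rejected when any row $b$ is added to $E$. Hence
\begin{equation}\label{eq:greedy}
B(E\cup\{b\})=B(B(E)\cup\{b\}),\qquad|B(E\cup\{b\})|\ge|B(E)|.
\end{equation}
Removing the oldest row affects no other decision. It therefore suffices to store $B(E)$, which has at most $Kr$ rows.

\emph{Privacy.} A row outside the window has no effect. For a row inside it, let $\mathsf P_0$ be the output law given that the row is unmarked, and $\mathsf Q_a$ the law given that it is marked and has value $a$. By~\eqref{eq:greedy}, marking it changes $B(E)$ by at most one insertion and one deletion. So $\mathsf Q_a\le e^6\mathsf P_0+(e^3+1)2^{-k}$. The unconditional law is $\mathsf P_a=(1-\gamma)\mathsf P_0+\gamma\mathsf Q_a$. For any two values $a,a'$,
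\[
\mathsf P_a\le(1+\epsilon/4)\mathsf P_0+\delta/2\le\frac{1+\epsilon/4}{1-\gamma}\mathsf P_{a'}+\delta/2\le e^{\epsilon/2}\mathsf P_{a'}+\delta/2.
\]

\emph{Utility.} Scan the window from newest to oldest. Call a row \emph{active} if the greedy rule would accept it were it marked. This depends only on the marks of newer rows, and at most $Kr$ active rows are marked. For $n=\lceil8(Kr+L)/\gamma\rceil$, the probability of more than $n$ active rows is thus at most $\Pr[\Bin(n,\gamma)\le Kr]\le e^{-L}\le\beta/4$.

Partition $B(E)$ into independent sets $B_1,\ldots,B_K$. Adding an inactive row to $B(E)$ violates $K$-independence. So the row lies in a subspace $F'$ with $|B(E)\cap F'|=K\dim F'$, and each $B_i$ contains a basis of $F'$. Let $F$ be the sum of all such subspaces. Each $B_i$ contains a basis of $F$, and $F$ contains all inactive rows. By Lemma~\ref{lem:static}, $F\subseteq V$ with probability $1-\beta/4$.
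\end{proof}

\section{Extension to continual release}\label{sec:cont}

To publish at every step, we privatize each block once, as in the tree mechanism~\cite{DNPR,CSS,BFM}. The histogram then compresses the private blocks.

\begin{theorem}[Continual release]\label{thm:cont}
There are two algorithms that publish a matrix after every row, and whose whole output sequences are $(\epsilon,\delta)$-differentially private. On streams of window rank $r$, at each fixed time, with probability $1-\beta$:
\begin{enumerate}
\item the first outputs an $\big(\eta,\widetilde O(\min\{R\sqrt d/\epsilon,\ d/(\eta\epsilon^2)\})\big)$-approximation and holds $\widetilde O(d^2/\eta)$ words;
\item the second outputs an $\big(\eta,\widetilde O(R^2r/\epsilon)\big)$-approximation and holds $\widetilde O(dr+r^2/\eta)$ words.
\end{enumerate}
\end{theorem}
\begin{proof}
For each block $J$, run an independent copy of Algorithm~\ref{alg:main} on its rows, in the dense or low-rank variant respectively. Use the parameters $\epsilon/(h+1)$, $\delta/(h+1)$, $\eta/2$ and $\beta/(6W)$. In place of $X$, use the exact regularized Gram matrix of $J$. Lemmas~\ref{lem:acc} and~\ref{lem:priv} still apply, by~\eqref{eq:exact}. Call the result $\widehat G_J$, and let $\xi\ge1$ be its additive error bound. Each row lies in $h+1$ blocks, so the family of all $\widehat G_J$ is $(\epsilon,\delta)$-differentially private.

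Run Algorithm~\ref{alg:hist} with $\lambda=16\xi/\theta$ and $C_t=\widehat G_{I_t}$. In a query, replace the exactly stored part by the sum of $\widehat G_J$ over the at most $h+2$ maximal complete blocks that tile it. Publish $X-\lambda I\succeq0$. This is a post-processing of the private family.

At a fixed time the retained epochs contain at most $6W$ blocks. With probability $1-\beta$, all their releases are $(\eta/2,\xi)$-approximations. Let $\widetilde S$ be the sum of the at most $2h+2$ releases that tile the window in the query. It is an $(\eta/2,(2h+2)\xi)$-approximation of $S$. Lemma~\ref{lem:approx} gives
\[
(1-\eta/4)\widetilde S-16h^2\xi I\preceq X-\lambda I\preceq\widetilde S.
\]
So the output is an $(\eta,O(h^2\xi))$-approximation. On the same event, Lemma~\ref{lem:rank} bounds the total rank. Only $h+1$ block algorithms run at a time, and only $O(h)$ releases are kept uncompressed. In the low-rank variant, $\widehat G_J$ has its range in the span of its epoch, so the representation in Lemma~\ref{lem:space} applies. In the dense variant, use $d$ coordinates.
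\end{proof}

\section{Lower bounds for spectral approximation}\label{sec:lower}

\begin{theorem}[Additive error]\label{thm:lower}
There is a constant $c_0>0$ with the following property. Let $d\ge2$, $1\le r\le d$, $e^{-c_0d}\le\delta\le(\epsilon/d)^2$ and $W\ge\sqrt{d\ell}/\epsilon$. Suppose an $(\epsilon,\delta)$-differentially private algorithm outputs an $(\eta,\zeta)$-approximation with probability $9/10$ on every stream of window rank $r$. Then $\zeta=\Omega(\zeta^\star)$.
\end{theorem}
\begin{proof}
Since $2\ln d\le\ell\le c_0d$, a small $c_0$ makes $d$, $\ell$ and $d/\ell$ exceed any required constant.

\paragraph{Parameters.} Put $p=d-1$ and $g=\lfloor\ell/(4\epsilon)\rfloor\ge\ell/(8\epsilon)$. Let $\Gamma=10^{-6}\sqrt{p\ell}/\epsilon$, and set
\begin{gather*}
N_0=\max\{1,\min\{rg,\lfloor\Gamma/R\rfloor\}\},\qquad k=\min\{g,N_0\},\qquad n=\lfloor N_0/k\rfloor,\qquad N=nk,\\
\rho=\tfrac1{10}\min\{R,\Gamma\},\qquad s=\min\{\rho/1000,\tfrac12\lfloor g/k\rfloor\}.
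\end{gather*}
Then $n\le r$, $N_0/2\le N\le W$, $N\rho\le\Gamma$ and $k\lceil2s\rceil\le g$. Also $n\le\max\{1,\Gamma/g\}$ and $\Gamma/g\le8\cdot10^{-6}\sqrt{p/\ell}$. Hence
\begin{equation}\label{eq:small}
n\rho/s\le\max\{1000n,\ 4N\rho/g\}\le\tfrac1{100}\sqrt{p/\ell}.
\end{equation}
We show that $\zeta>c\min\{N\rho R,N\rho^2/\eta\}$ for $c=10^{-6}$. If $R\le\Gamma$, this minimum is $\Omega(NR^2)=\Omega(\min\{rgR^2,\Gamma R\})$. If $R>\Gamma$, it is $\Omega(\min\{\Gamma R,\Gamma^2/\eta\})$. In both cases it is $\Omega(\zeta^\star)$. Assume for contradiction that $\zeta\le c\min\{N\rho R,N\rho^2/\eta\}$.

\paragraph{The instance.} Draw independent vectors $\mu\sim\mathcal N(0,\frac{\rho^2}pI_p)$ and $z_1,\ldots,z_n\sim\mathcal N(0,\frac{s^2}pI_p)$. Let $y_i=\mu+z_i$, and let $y_i^\circ$ be the nearest point to $y_i$ in the ball of radius $R/2$. The stream has $k$ copies of each row $(R/2,y_i^\circ)$, padded with zero rows to length $W$. Its rank is at most $r$. Let $b$ consist of the last $p$ entries of the first column of the output $\widehat S$. Let $u=b/\|b\|_2$, or a fixed unit vector if $b=0$.

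\paragraph{Accuracy forces correlation.} With probability at least $0.89$, the algorithm succeeds, $0.9\rho\le\|\mu\|_2\le1.1\rho$, and $\|z_i\|_2\le2s$ for all $i$. Work on this event. Then $y_i^\circ=y_i$, $S_{11}=NR^2/4$, and $\widehat S_{11}\ge NR^2/16$. Let $\bar y$ be the mean of the $y_i$, and let $\widehat y=Rb/(2\widehat S_{11})$.

For a unit vector $x\in\R^p$, put $w=(-2\langle x,\bar y\rangle/R,\ x)$. Its inner product with the row $(R/2,y_i)$ is $\langle x,y_i-\bar y\rangle$. Therefore
\[
\|w\|_2^2\le2,\qquad w^\top Se_1=0,\qquad w^\top Sw\le4Ns^2,\qquad w^\top\widehat Se_1=\frac{2\widehat S_{11}}R\langle x,\widehat y-\bar y\rangle.
\]
With $Q=\eta S+\zeta I$ we have $-Q\preceq\widehat S-S\preceq Q$. This implies $|w^\top(\widehat S-S)e_1|^2\le Q_{11}\,w^\top Qw$. Maximizing over $x$ and using the assumed bound on $\zeta$,
\[
\|\widehat y-\bar y\|_2\le\frac8{NR}\sqrt{(\eta NR^2/4+\zeta)(4\eta Ns^2+2\zeta)}\le8\sqrt{s^2+c\rho^2}.
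\]
Thus $\|\widehat y-\mu\|_2\le\rho/50$, and $\langle u,\mu\rangle\ge\|\mu\|_2-\rho/25\ge0.86\rho$. Applying Cauchy--Schwarz off the event gives $\E\langle u,\mu\rangle\ge(0.89\cdot0.86-\sqrt{0.11})\rho\ge0.4\rho$.

The centered Gaussian vector $\sum_iz_i-(s^2/\rho^2)\mu$ is uncorrelated with every $y_j$. It is therefore independent of $(y_1,\ldots,y_n)$, and hence of $u$. Consequently
\begin{equation}\label{eq:corr}
\sum_i\E\langle u,z_i\rangle=\frac{s^2}{\rho^2}\,\E\langle u,\mu\rangle\ge\frac{0.4s^2}\rho.
\end{equation}

\paragraph{Privacy limits correlation.} Replace $z_i$ by an independent copy $z_i'$, and call the resulting unit vector $u'$. Then $\langle u',z_i\rangle\sim\mathcal N(0,s^2/p)$. By Chebyshev's inequality, $\|z_i-z_i'\|_2\le2s$ except with probability $2/p$. In that case the two streams are joined by at most $k\lceil2s\rceil\le g$ neighboring steps. Group privacy then has multiplicative factor $e^{g\epsilon}\le\delta^{-1/4}$ and additive term at most $\delta e^{g\epsilon}/\epsilon$. So
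\[
\Pr\big[\langle u,z_i\rangle>2s\sqrt{\ell/p}\big]\le\delta^{-1/4}e^{-2\ell}+\delta^{3/4}/\epsilon+2/p\le4/p.
\]
Since $\E\|z_i\|_2^2=s^2$, Cauchy--Schwarz gives $\E\langle u,z_i\rangle\le2s\sqrt{\ell/p}+2s/\sqrt p\le4s\sqrt{\ell/p}$. Together with~\eqref{eq:corr}, this yields $n\rho/s\ge\frac1{10}\sqrt{p/\ell}$, which contradicts~\eqref{eq:small}.
\end{proof}

The space bound uses phases of geometrically growing weight, as in~\cite{DGIM,Yin}. It does not need privacy.

\begin{theorem}[Space]\label{thm:bits}
Let $2\le r\le d$, let $\eta$ be at most a small constant, and let $W\ge(2r(1+\zeta)/\eta)^2$. An algorithm that outputs an $(\eta,\zeta)$-approximation with probability $9/10$ on every stream of window rank $r$ needs $\Omega(dr+r^2\eta^{-1}\log W)$ bits, even for $R=1$.
\end{theorem}
\begin{proof}
Let $q=\lfloor r/2\rfloor$. There is a constant $c\in(0,1)$ such that, for every $n\ge2q$, some family $\mathcal P$ of $4^{q(n-q)}$ rank-$q$ projections in $\R^n$ has pairwise spectral distances at least $c$~\cite{Sza}. Put $b=10/c$, assume $\eta\le1/b$, and let $w_j=b(1+\zeta)(1+b\eta)^j$. Note that $\sum_{i\le j}w_i\le2w_j/(b\eta)$.

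Draw $P_1,\ldots,P_J$ independently and uniformly from $\mathcal P$, where $(1+b\eta)^J\le\sqrt W$. For $j=J,\ldots,1$, stream $q\lceil w_j\rceil\le rw_j$ rows of norm at most $1$ whose Gram matrix is $w_jP_j$. This takes at most $W$ rows in total.

From the memory state, append zero rows until the window begins at phase $j$. With probability $9/10$, the output is then within $2w_j/b+\zeta<cw_j/2$ of $\sum_{i\le j}w_iP_i$ in spectral norm. Given $P_1,\ldots,P_{j-1}$, this identifies $P_j$. By Fano's inequality and the chain rule, the state has at least $J(0.9\log_2|\mathcal P|-1)=\Omega(Jq(n-q))$ bits. Take first $n=d$ and $J=1$, and then $n=r$ and $J=\Theta(\eta^{-1}\log W)$. Both streams have rank at most $r$.
\end{proof}

\end{document}
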